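# On the limits of ridge regression as a remedy for noise observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ullah and Welsh (2024) showed that adding noise observations to a normal linear regression drives the test error of least squares to that of the null model. They proposed a negative ridge parameter to reverse the shrinkage. We obtain their test error in closed form and then find the smallest test error attainable by any real ridge parameter, even one chosen by an oracle. Suppose that $n_0$ of $n$ observations are genuine and that there are $d_0\le n$ isotropic predictors. Our main theorem assumes that $n_0,d_0\to\infty$, that $n_0/n$ stays away from one, and that moment bounds hold for the response and for quadratic forms in the predictors. It does not require normality, a linear model or any upper bound on $n$. When the noise responses are zero and the signal-to-noise ratio is bounded below, the best ridge estimator is consistent exactly when $nd_0/n_0^2\to0$. It does no better than the null model exactly when $nd_0/n_0^2\to\infty$. For normal noise, the same consistency threshold holds for each fixed $d_0\ge2$.

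*Keywords:* Double descent; Negative ridge parameter; Noise observations; Random matrices; Shrinkage.

## 1 Introduction

Observations that carry no information about the response still affect a least squares fit, because they pull the coefficients towards zero. Ullah and Welsh (2024), henceforth UW, studied this effect along their sequence II, in which more and more such observations are appended to a training set. They expressed the test error through matrix expectations, which they left unevaluated (their Theorem 3.2). For fixed $n_0$ and $d_0$, they proved that it is within $O(n^{-1})$ of the test error of the null model (their Theorem 3.3). This asymptote is the basis of their explanation of double descent.

UW also showed that the noise acts like a ridge penalty when $d_0$ and $n_0/n$ are fixed. In that regime it can be cancelled by a negative ridge parameter (their Theorems 3.4 and 3.5).

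These findings pull in different directions, and they were obtained in different regimes. Is the asymptote only a consequence of leaving the ridge parameter at zero? If not, how much noise can a ridge parameter remove? We answer both questions.

### 1.1 Our setting

The training data are independent pairs $(y_i,x_i)\in\mathbb R\times\mathbb R^{d_0}$, $i=1,\dots,n$, with $\mathrm E\,x_ix_i^T=I$.

The first $n_0$ pairs are genuine and have the same distribution as an independent test pair $(y',x')$. We put
$$\beta_0=\mathrm E\,x'y',\qquad b=\|\beta_0\|>0,\qquad \sigma^2=\mathrm E(y'-x'^T\beta_0)^2 .$$
The regression of $y'$ on $x'$ may be nonlinear and heteroscedastic.

The other $n-n_0$ pairs are identically distributed noise observations, with $\mathrm E\,x_iy_i=0$ and $\mathrm E\,y_i^2=\sigma_w^2\ge0$.

The *normal model* of UW is the special case in which every $x_i$ is $N(0,I)$, the genuine responses are $x_i^T\beta_0$ plus independent $N(0,\sigma^2)$ errors with $\sigma>0$, and $\sigma_w=0$.

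Write $\|Y\|_p=(\mathrm E|Y|^p)^{1/p}$, and let $\|\cdot\|_F$ be the Frobenius norm. Our main theorem concerns sequences of problems, along which the distributions may change, that satisfy two conditions.

**(C1)** There is a constant $K$ such that, for all $i$ and all symmetric matrices $B$,
$$\|x_i^TBx_i-\operatorname{tr}B\|_8\le K\|B\|_F,\qquad \|y_i\|_{16}\le K\|y_i\|_2 .$$

**(C2)** $n\ge d_0\to\infty$, $n_0\to\infty$ and $\limsup n_0/n<1$.

The first part of (C1) holds for independent standardized predictors with bounded sixteenth moments, but it also permits dependence. Condition (C2) allows $n$ to be arbitrarily large relative to $n_0$ and $d_0$.

### 1.2 Our results

We establish two groups of results.

1\) In the normal model, we evaluate the test error of least squares exactly, on both sides of the interpolation point (Theorem 2.1). This removes the expectations from Theorem 3.2 of UW and identifies the $O(n^{-1})$ term in their Theorem 3.3 for sequence II.

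Noise observations can be viewed as a second sample whose regression parameter is zero. Limits of this test error for proportionally growing dimensions therefore follow from the work on pooled estimators by Yang et al. (2025) and Song et al. (2026). Related exact calculations for overparameterized multi-task models appear in Banayeeanzade et al. (2024). Theorem 2.1 is a short invariance calculation, and our main contribution is the second group of results.

2\) Under (C1) and (C2), we find the smallest test error over all real ridge parameters, with relative error tending to zero (Theorem 2.2). With zero noise responses and a signal-to-noise ratio bounded below, the outcome is decided by $nd_0/n_0^2$ (Theorem 2.3). When this ratio is large, the asymptote of UW is a lower bound for the whole ridge family at once. We also treat fixed $d_0$ with normal noise (Theorem 2.4), and we find the sign of the optimal ridge parameter (Theorem 2.5).

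Negative ridge parameters have been studied by Kobak et al. (2020), Wu and Xu (2020), Tsigler and Bartlett (2023) and Patil et al. (2024). The closest work is that of Vilucchio et al. (2023), who analysed regression with outliers and normal predictors, and allowed negative parameters for which the objective remains convex. When $n$, $n_0$ and $d_0$ are proportional, our formula (2) is of the kind obtained there and by Song et al. (2026), and we do not claim it as new in that regime. Cheng and Montanari (2024) dispense with proportionality, but they treat identically distributed data and nonnegative penalties.

To our knowledge, the existing sharp results do not cover a vanishing fraction of genuine observations together with a ridge parameter close to $-n$. That is where the threshold lies when $d_0=o(n_0)$. They also do not cover parameters inside or beyond the spectrum of the design, which must be controlled before one can say that no ridge parameter works.

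Section 2 states the results and Section 3 discusses them. The proofs are in the Supplementary Material.

## 2 Theoretical results

### 2.1 The estimators

Let $H=\sum_{i=1}^nx_ix_i^T$ and $v=\sum_{i=1}^nx_iy_i$. The minimum norm least squares estimator is $H^+v$, and we write $R_{(n)}$ for its unconditional test error.

For real $\lambda$ such that $H+\lambda I$ is invertible, the ridge estimator is $\hat\beta_\lambda=(H+\lambda I)^{-1}v$. Its test error given the training data is $\sigma^2+L(\lambda)$, where
$$L(\lambda)=\|\hat\beta_\lambda-\beta_0\|^2 .$$
We put $L^*=\inf_\lambda L(\lambda)$, where the infimum is over all such $\lambda$. No tuning rule can do better than $L^*$, even if it uses $\beta_0$. The null model has test error $\sigma^2+b^2$, and letting $\lambda\to\infty$ shows that $L^*\le b^2$.

We use the abbreviations
$$\nu=\frac{n_0}{n},\qquad \omega=\frac{n_0}{\sqrt{nd_0}},\qquad \sigma_*^2=\sigma^2+\frac{n-n_0}{n_0}\sigma_w^2,\qquad \tau^2=\nu\{\sigma_*^2+(1-\nu)b^2\}.$$
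When the noise responses are zero, $\sigma_*=\sigma$.

### 2.2 The test error

We begin with least squares.

**Theorem 2.1.** *In the normal model, let $n>n_0\ge1$. If $|n-d_0|\le1$, then $R_{(n)}=\infty$. Otherwise, put*
$$k=\min(n,d_0),\qquad T=\frac{k}{|n-d_0|-1},\qquad \psi=\frac{n_0(n-n_0)}{n(n-1)(n+2)} .$$
*Then*
$$R_{(n)}=\sigma^2(1+\nu T)+b^2\Big\{1-(\nu+n\psi)\frac{k}{d_0}+\psi\Big(n-\frac2{d_0}\Big)T\Big\}.\tag{1}$$
*In particular, for fixed $n_0$ and $d_0$, $R_{(n)}=\sigma^2+b^2-2n_0b^2/n+O(n^{-2})$.*

For ridge regression it is convenient to change the parameter. Define
$$\lambda(g)=\sqrt{nd_0}\,(g+g^{-1})-n-d_0 .$$
As $g$ increases from $0$ to $1$, $\lambda(g)$ decreases from $\infty$ to $\lambda_e=-(\sqrt n-\sqrt{d_0})^2$. It vanishes at $g=\sqrt{d_0/n}$. For $|g|<1$, let
$$\ell(g)=b^2(1-\omega g)^2+\frac{g^2}{1-g^2}\big\{\tau^2+b^2(\nu-\omega g)^2\big\},\qquad \ell^*=\min_{0\le g<1}\ell(g).\tag{2}$$

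Our main theorem covers the entire real line of ridge parameters.

**Theorem 2.2.** *Under (C1) and (C2), the following statements hold, with convergence in probability.*

*(a) For each $\epsilon\in(0,1)$,*
$$\sup_{0<g\le1-\epsilon}\Big|\frac{L(\lambda(g))}{\ell(g)}-1\Big|\to0 .$$

*(b) $\inf_{\lambda\le\lambda_e}L(\lambda)/b^2\ge1-o_p(1)$.*

*(c) If $\liminf\omega>0$ and $\delta_n\to0$, then $L(\lambda)/b^2\to\infty$ uniformly over $|\lambda+n+d_0|\le(2+\delta_n)\sqrt{nd_0}$.*

*(d) $L^*/\ell^*\to1$.*

The errors in (a) and (d) are relative, so the theorem gives the leading constant even when $L^*\to0$. If $\limsup d_0/n<1$, part (a) includes least squares:
$$L(0)=\{1+o_p(1)\}\Big\{b^2(1-\nu)^2+\frac{\tau^2d_0}{n-d_0}\Big\}.$$

### 2.3 The effect of including noise on the best test error

The first term of (2) corresponds to multiplying $\beta_0$ by $\omega g$. For least squares this factor is $n_0/n$. A negative ridge parameter increases it, but the second term of (2) diverges as $g\to1$. The factor therefore cannot usefully be raised above $\omega$, and this produces a threshold.

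**Theorem 2.3.** *Suppose that (C1) and (C2) hold and that $\sigma_*/b$ is bounded. The following statements hold, with convergence in probability.*

*(a) $L^*/b^2\to0$ if and only if $nd_0/n_0^2\to0$. In that case,*
$$L^*=\{1+o_p(1)\}\Big\{\frac{d_0\sigma_*^2}{n_0}+\frac{d_0(n-n_0)b^2}{n_0^2}\Big\}.$$

*(b) $L^*/b^2\to1$ if and only if $nd_0/n_0^2\to\infty$.*

*(c) If $\nu\to0$ and $\omega\to w\in(0,\infty)$, then*
$$\frac{L^*}{b^2}\to\min_{0\le g<1}\Big(1-2wg+\frac{w^2g^2}{1-g^2}\Big).$$

Suppose, for example, that $d_0=o(n_0)$. Least squares reaches the asymptote once $n$ is much larger than $n_0$. Optimal ridging postpones this until $n$ is much larger than $n_0^2/d_0$, and no further.

The consistency threshold persists when $d_0$ is fixed, as it is in UW.

**Theorem 2.4.** *Let $d_0\ge2$ and the distribution of the genuine observations be fixed, with $\mathrm E\,y'^2<\infty$. Suppose that the noise observations have $N(0,I)$ predictors and zero responses. Let $n\to\infty$, with $1\le n_0\le n$.*

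*(a) $L^*\to0$ in probability if and only if $n/n_0^2\to0$.*

*(b) If $n/n_0^2\to\infty$ and $\mathrm P(v=0)\to0$, then $L^*/b^2$ converges in distribution to $1-\max_jU_j^2$, where $U$ is uniform on the unit sphere of $\mathbb R^{d_0}$.*

Part (b) includes fixed $n_0$. The oracle's only remaining advantage is that it can select the eigenvector of $H$ that happens to lie closest to $\beta_0$. The expected gain is a fraction $O(d_0^{-1}\log d_0)$ of $b^2$.

### 2.4 Negative ridging

**Theorem 2.5.** *Let $n\ge d_0$ and $0<\nu<1$. The function $\ell$ has a unique minimizer $g^*$ on $[0,1)$, namely the root in $(0,1)$ of*
$$\frac{n_0+d_0(1+\sigma_*^2/b^2)}{\sqrt{nd_0}}=\nu\Big(g+\frac1g\Big)+(1-\nu)\frac{(1-g^2)^2}{g}.\tag{3}$$
*The parameter $\lambda^*=\lambda(g^*)$ is negative if and only if*
$$\frac{d_0\sigma_*^2}{b^2}<(n-n_0)\Big(1-\frac{3d_0}{n}+\frac{d_0^2}{n^2}\Big).\tag{4}$$
*If (C1) and (C2) hold and $\liminf\omega>0$, then $L(\lambda^*)/L^*\to1$ in probability.*

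In our scaling, the approximation of UW leads to the choice $\lambda=d_0\sigma^2/b^2-(n-n_0)$. Its sign is given by (4) without the last factor. That factor shows that $\lambda^*$ is positive whenever $d_0\le n\le(3+\sqrt5)d_0/2$, however strong the signal is.

The choice of UW can also fail badly outside the regime for which it was derived. Suppose that (C1) and (C2) hold, $\sigma/b$ is bounded, $d_0=o(n)$, and $nd_0/n_0^2$ has a finite limit of at least $1/4$. Then Theorem 2.2(c) shows that this choice gives $L(\lambda)/b^2\to\infty$.

## 3 Discussion

Noise observations change $H$ in two ways. They shift its eigenvalues by about $n$, and they spread them over a range of order $\sqrt{nd_0}$. A ridge parameter can cancel the shift but not the spread. The genuine observations contribute an amount of order $n_0$, and $\omega$ compares this contribution with the spread.

The threshold is a property of ridge regression and does not reflect a lack of information. Under (C1), the estimator $v/n_0$ has mean squared error $O\{d_0(\sigma_*^2+b^2)/n_0\}$. When the noise responses are zero, this does not depend on $n$. Rescaling can therefore repair over-shrinkage in cases where negative ridging cannot.

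Theorem 2.2 does not give a rate of convergence. We have also not treated correlated predictors, or ridge regression with $n<d_0$.

## Supplementary Material

Throughout, $d=d_0$, $N=\sqrt{nd}$, $q=\sqrt{d/n}$ and $u=\beta_0/b$. Thus $qN=d$, $N/q=n$ and $\omega=\nu/q$.

### S1 Proof of Theorem 2.1

Let $D$ be the $n\times d$ design matrix, and let $y^*=D\beta_0+e^*$ with $e^*\sim N(0,\sigma^2I_n)$ independent of $D$. The estimator is $D^+\Pi y^*$, where $\Pi$ projects onto the first $n_0$ coordinates. The law of $(D,y^*)$ is invariant under rotations of $\mathbb R^n$. We may therefore take $\Pi$ to be an independent, uniformly distributed projection of rank $n_0$.

For a unit vector $a$, we have $\Pi a=Ba+\{B(1-B)\}^{1/2}a_\perp$. Here $B\sim\mathrm{Beta}(n_0/2,(n-n_0)/2)$, and $a_\perp$ is an independent uniform unit vector orthogonal to $a$. Since $\mathrm EB=\nu$ and $\mathrm EB(1-B)=(n-1)\psi$,
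$$\mathrm E\,\Pi=\nu I,\qquad \mathrm E\,\Pi aa^T\Pi=(\nu-n\psi)aa^T+\psi I .$$

The inverse Wishart mean gives $\mathrm E\operatorname{tr}H^+=T$ if $|n-d|\ge2$, and $\mathrm E\operatorname{tr}H^+=\infty$ otherwise. The errors $e^*$ contribute $\sigma^2\nu\,\mathrm E\operatorname{tr}H^+$ to $R_{(n)}$, which settles the infinite cases.

In the remaining cases, $\mathrm E\,D^+\Pi y^*=\nu(k/d)\beta_0$ and
$$\mathrm E\|D^+\Pi y^*\|^2=(\nu-n\psi)\Big(\frac{b^2k}{d}+\sigma^2T\Big)+\psi\Big\{n\sigma^2T+\frac{b^2}{d}\,\mathrm E\big(\|D\|_F^2\operatorname{tr}H^+\big)\Big\}.$$
The product $\|D\|_F^2\operatorname{tr}H^+$ is scale invariant, so it is independent of $\|D\|_F^2\sim\chi^2_{nd}$. Its mean is therefore $(nd-2)T$.

Expanding $\sigma^2+\mathrm E\|D^+\Pi y^*-\beta_0\|^2$ now gives (1). The final assertion follows from $T=O(n^{-1})$ and $n\psi=n_0/n+O(n^{-2})$. ∎

### S2 Two lemmas

Assume (C1) and (C2). Define
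$$J=\frac{H-(n+d)I}{N},\qquad e_i=\frac{y_i-\nu x_i^T\beta_0}{\tau},\qquad r=\frac1N\sum_{i=1}^nx_ie_i .$$
Direct calculation gives $\mathrm E\,x_ie_i=\mu_iu$ for scalars $\mu_i$, with
$$\sum_i\mu_i=0,\qquad \sum_i\mathrm E\,e_i^2=n .\tag{5}$$

Condition (C1) implies that $\|a^Tx_i\|_{16}\le C\|a\|$ for each vector $a$, and that $\big\|\,\|x_i\|\,\big\|_{16}\le C\sqrt d$.

Put $s_i=1+\|e_i\|_{16}$, so that $|\mu_i|\le s_i$. We have $n^{-1}\sum_i\mathrm Ey_i^2=\tau^2+\nu^2b^2$ and
$$\tau^2\ge\nu(1-\nu)b^2 .\tag{6}$$
It follows that
$$\sum_is_i^2\le Cn,\qquad \max_is_i^2=o(n).\tag{7}$$
The second bound follows from the first because $s_i$ is constant on each of two groups whose sizes tend to infinity.

For $0\le q\le1$, let $\rho_q$ be the shifted and rescaled Marchenko–Pastur law
$$\rho_q(dx)=\frac{\sqrt{4-x^2}}{2\pi(1+q^2+qx)}\,dx,\qquad |x|<2 .$$
For $z\notin[-2,2]$, let $g(z)$ be the root of $g^2+zg+1=0$ with $|g|<1$. The standard formula for the Stieltjes transform is
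$$\int\frac{\rho_q(dx)}{x-z}=m_q(z):=\frac{g(z)}{1-qg(z)} .$$

The first lemma uses the leave-one-out method for sample covariance matrices; see Bai and Zhou (2008) for its use under quadratic form conditions. The scaling of $J$ is essentially that of Bai and Yin (1988). The point here is that the errors remain small however large $n/d$ and $n/n_0$ are.

**Lemma S1.** *Fix real numbers $\alpha,t$ and a complex number $z$ with $\operatorname{Im}z>0$. Put $f=\alpha u+tr$. Then*
$$f^T(J-z)^{-1}f-\alpha^2m_q(z)-t^2g(z)\to0\quad\text{in probability.}$$

*Proof.* Constants may depend on $\alpha$, $t$ and $z$. We use two standard inequalities for independent observations.

- The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_i\mathrm E|Z-Z_i|^2$ if $Z_i$ does not depend on observation $i$.
- The Marcinkiewicz–Zygmund inequality bounds the $L^8$ norm of a sum of independent centred Euclidean vectors by a universal constant times the root sum of squares of their $L^8$ norms.

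*Step 1: removing one observation.* Let $G=(J-z)^{-1}$ and $G_i=(J-x_ix_i^T/N-z)^{-1}$. Both have norm at most $1/\operatorname{Im}z$. Put
$$h=Gf,\qquad f_i=f-\frac{tx_ie_i}{N},\qquad h_i=G_if_i,\qquad \varepsilon_i=te_i-x_i^Th_i,$$
$$\kappa_i=\Big(1+\frac{x_i^TG_ix_i}{N}\Big)^{-1}=1-\frac{x_i^TGx_i}{N}.$$
The quantities $G_i$, $f_i$ and $h_i$ are independent of observation $i$. The Sherman–Morrison formula gives
$$h=h_i+\frac{\kappa_i\varepsilon_i}{N}G_ix_i,\qquad te_i-x_i^Th=\kappa_i\varepsilon_i,\tag{8}$$
$$N(f^Th-f_i^Th_i)=(1-\kappa_i)t^2e_i^2+\kappa_i\{2te_ix_i^Th_i-(x_i^Th_i)^2\}.\tag{9}$$

By (5), $\mathrm Er=0$. By (7) and the Marcinkiewicz–Zygmund inequality, $\|r\|$ is bounded in $L^8$, and hence so is each $\|h_i\|$. Consequently,
$$\|x_i^Th_i\|_8\le C,\qquad \|\varepsilon_i\|_8\le Cs_i,\qquad \|1-\kappa_i\|_8\le Cq,\qquad \mathrm E|u^T(h-h_i)|\le\frac{Cs_i}{N}.\tag{10}$$

*Step 2: the variance.* By (9), (10), (7) and the Efron–Stein inequality,
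$$\operatorname{Var}(f^Th)\le\frac C{N^2}\sum_i(q^2s_i^4+s_i^2)\le C\Big(\frac{\max_is_i^2}{n}+\frac1d\Big)\to0 .$$

*Step 3: replacing $\kappa_i$ by a constant.* Let $\bar m=d^{-1}\mathrm E\operatorname{tr}G$. We have
$$|\operatorname{tr}G-\operatorname{tr}G_i|=\frac{|x_i^TG_iGx_i|}{N}\le \frac{C\|x_i\|^2}{N},$$
so $\operatorname{Var}(\operatorname{tr}G)\le Cnq^2=Cd$. Together with (C1), this shows that $\Delta_i=x_i^TG_ix_i/N-q\bar m$ satisfies
$$\|\Delta_i\|_2\le C\sqrt d/N=Cn^{-1/2}.$$

Now $\kappa_i(1+q\bar m)=1-\kappa_i\Delta_i$. Taking expectations shows that $\kappa=(1+q\bar m)^{-1}$ is bounded for large $n$. Since $\kappa_i-\kappa=-\kappa\kappa_i\Delta_i$, every random variable $Y$ satisfies
$$|\mathrm E(\kappa_i-\kappa)Y|\le Cn^{-1/2}\|Y\|_4 .\tag{11}$$
Put $\bar g=\kappa\bar m=(1-\kappa)/q$. This quantity is bounded, and $\operatorname{Im}\bar g=|\kappa|^2\operatorname{Im}\bar m\ge0$.

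*Step 4: the mean of $u^Th$.* Let $M=\mathrm E\,u^Th$. By (8), the equation $(J-z)h=f$ can be written as
$$-(z+q+q^{-1})h-\alpha u=\frac1N\sum_i\kappa_i\varepsilon_ix_i .$$
By (10) and (11),
$$\mathrm E\,\kappa_i\varepsilon_iu^Tx_i=\kappa(t\mu_i-M)+O(s_in^{-1/2}).$$
We sum over $i$ and use (5), (7) and $n/N=1/q$ to obtain
$$-(z+q+\bar g)M=\alpha+O(d^{-1/2}).\tag{12}$$

When $(\alpha,t)=(1,0)$, this argument applies to every unit vector in place of $u$, with the same constant. Averaging over an orthonormal basis gives $-(z+q+\bar g)\bar m=1+o(1)$. Multiplying by $\kappa=1-q\bar g$ gives
$$\bar g^2+z\bar g+1=o(1).$$
Only the root $g(z)$ has nonnegative imaginary part, so $\bar g\to g(z)$. Since $|z+q+\bar g|\ge\operatorname{Im}z$, equation (12) yields $M=\alpha m_q(z)+o(1)$.

*Step 5: the mean of $r^Th$.* By (8),
$$r^Th=\frac1N\sum_i\{(1-\kappa_i)te_i^2+\kappa_ie_ix_i^Th_i\}.$$
Also $\mathrm E\,e_ix_i^Th_i=\mu_i\,\mathrm E\,u^Th_i$. Hence (5), (7), (10) and (11) give
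$$\mathrm E\,r^Th=\frac{t(1-\kappa)n}{N}+\frac{\kappa M}{N}\sum_i\mu_i+O(d^{-1/2})=tg(z)+o(1).$$
Since $f^Th=\alpha u^Th+t\,r^Th$, the lemma follows from Steps 2, 4 and 5. ∎

The second lemma locates the smallest eigenvalue of $H$ to within $o(N)$ from below, which is much finer than $o(n)$ when $d=o(n)$. We use the barrier method of Batson et al. (2012), in the random form developed by Srivastava and Vershynin (2013) and Yaskov (2014). The device of occasionally moving the barrier back is due to Chafaï and Tikhomirov (2018).

**Lemma S2.** *The smallest eigenvalue of $J$ is at least $-2-o_p(1)$.*

*Proof.* If $q=1$, the claim follows from $H\succeq0$. Otherwise put $\phi=q/(1-q)$ and fix $\epsilon\in(0,1)$.

We add the matrices $x_ix_i^T$ one at a time to a running sum $S$. We maintain a number $l$ such that $F=(S-lI)^{-1}$ is positive definite and $\operatorname{tr}F$ never increases. Initially $S=0$ and $l=-d/\phi$, so that $\operatorname{tr}F=\phi$.

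Before each addition, if $\|F\|>\epsilon\phi$, we decrease $l$ by $1/(\epsilon\phi)$. This makes $\|F\|\le\epsilon\phi$ and reduces $\operatorname{tr}F$ by at least $\epsilon\phi/2$. It can therefore happen at most $2/\epsilon$ times. The total decrease in $l$ is at most $2/(\epsilon^2\phi)\le2N/(\epsilon^2d)$.

Next we add $xx^T$ and increase $l$ by
$$\delta=\frac{A}{1+V+\epsilon\phi A},\qquad\text{where}\quad A=\frac{x^TF^2x}{\operatorname{tr}F^2},\quad V=x^TFx .$$
To see that this step is allowed, let $F_+=F-Fxx^TF/(1+V)\preceq F$. Since $\delta\epsilon\phi<1$, the matrix $F_+^{-1}-\delta I$ is positive definite. Moreover,
$$\operatorname{tr}(F_+^{-1}-\delta I)^{-1}\le\operatorname{tr}F_++\frac{\delta\operatorname{tr}F^2}{1-\delta\epsilon\phi}=\operatorname{tr}F_++\frac{x^TF^2x}{1+V}=\operatorname{tr}F .$$

Conditionally on the earlier observations,
$$\mathrm EA=1,\qquad \operatorname{Var}A\le K^2,\qquad \mathrm EV\le\phi,\qquad \operatorname{Var}V\le K^2\epsilon\phi^2 .$$
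The Cauchy–Schwarz inequality gives
$$\mathrm E\delta\ge\frac1{\mathrm E\{A(1+V+\epsilon\phi A)\}}\ge\frac1{1+\phi+C\sqrt\epsilon\,\phi}\ge1-q-C\sqrt\epsilon\,q .$$
Also $\mathrm E\delta^2\le\mathrm EA^2\le1+K^2$. The sum of the increments therefore differs from the sum of their conditional means by $O_p(\sqrt n)=o_p(N)$.

The final value of $l$ is thus at least
$$n(1-q)-\frac d\phi-C\sqrt\epsilon\,N-o_p(N)=n+d-2N-C\sqrt\epsilon\,N-o_p(N).$$
Since $H\succ lI$ and $\epsilon$ is arbitrary, the lemma follows. ∎

### S3 Proof of Theorem 2.2

*Step 1: the estimation error.* Put $z=-(\lambda+n+d)/N$, so that $H+\lambda I=N(J-z)$. Then $\lambda=\lambda(g)$ corresponds to $g=g(z)$, and $\lambda\le\lambda_e$ corresponds to $z\ge-2$.

Since $v=\nu H\beta_0+\tau Nr$,
$$\frac{\hat\beta_\lambda-\beta_0}{b}=-(1-\nu)u+(J-z)^{-1}(au+cr),\qquad a=\omega+\nu(z+q),\quad c=\frac\tau b .\tag{13}$$

For real $z$ with $|z|>2$, and with $g=g(z)$, direct calculation gives
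$$g'(z)=\frac{g^2}{1-g^2},\qquad m_q'(z)=\frac{m_q(z)^2}{1-g^2},\qquad a\,m_q(z)=\omega g-\nu .$$
It follows that
$$\int\Big\{\frac a{x-z}-(1-\nu)\Big\}^2\rho_q(dx)+c^2\int\frac{\rho_0(dx)}{(x-z)^2}=\frac{\ell(g(z))}{b^2}.\tag{14}$$

*Step 2: reduction to a deterministic argument.* It suffices to show that every subsequence has a further subsequence along which the conclusions hold almost surely.

We may assume that $q\to q_\infty$ and that Lemma S2 holds almost surely. We may also assume that Lemma S1 holds almost surely on a countable dense set of $z$, for $(\alpha,t)=(1,0)$, $(0,1)$ and $(1,1)$.

Convergence of Stieltjes transforms implies vague convergence of the spectral measures. By polarization, almost surely, for all continuous $\varphi$ with compact support,
$$u^T\varphi(J)u\to\int\varphi\,d\rho_{q_\infty},\qquad u^T\varphi(J)r\to0,\qquad r^T\varphi(J)r\to\int\varphi\,d\rho_0 .\tag{15}$$

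By (C1), (5) and (7),
$$\mathrm E\|r\|^2\le N^{-2}\sum_i\mathrm E\|x_i\|^2e_i^2=1+O(d^{-1/2}).$$
The same bound holds for $(J+q)u=N^{-1}\sum_i(x_ix_i^Tu-u)$.

On the other hand, $\int(x+q)^2\rho_q(dx)=1$, so (15) shows that both squared norms have lower limit at least one almost surely. They therefore converge to one in $L^1$. Along a further subsequence, almost surely,
$$\|r\|^2\to1,\qquad \|(J+q)u\|^2\to1 .\tag{16}$$

Fix a sample point at which all these limits hold. Let $z_n$ be any real sequence avoiding the eigenvalues of $J$, and write $L_n$ for the corresponding value of $L$. The sequence may depend on the sample point, so conclusions about all such sequences are uniform in $\lambda$. Passing to a subsequence, we may assume that $z_n\to z_\infty\in[-\infty,\infty]$.

*Step 3: the case $|z_\infty|>2$.* Put $k_n(x)=z_n/(z_n-x)$. The vector (13) is a linear combination of
$$k_n(J)u,\qquad k_n(J)Ju,\qquad k_n(J)r,$$
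with some coefficient vector $\theta_n\in\mathbb R^3$.

Choose a continuous function $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[-2,2]$, whose support is compact and excludes $z_\infty$. On this support, $k_n$ converges uniformly to a function $k_\infty$ without zeros.

Apply $\chi(J)$ to the three vectors. By (15), their Gram matrix converges to the Gram matrix of
$$(k_\infty,0),\quad(xk_\infty,0),\quad(0,k_\infty)\qquad\text{in }L^2(\rho_{q_\infty})\oplus L^2(\rho_0).$$
This limit is positive definite. The left side of (14) is also a quadratic form in $\theta_n$, and its matrix has the same limit. Hence, whatever the size of $\theta_n$,
$$\frac{\|\chi(J)(\hat\beta_\lambda-\beta_0)\|^2}{\ell(g(z_n))}\to1,\qquad\text{and so}\qquad\liminf\frac{L_n}{\ell(g(z_n))}\ge1 .\tag{17}$$

Now suppose that $z_\infty<-2$. By Lemma S2, $\|k_n(J)\|$ is eventually bounded. For $f=u$, $(J+q)u$ and $r$, equations (15) and (16) give
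$$\|\{I-\chi(J)\}f\|^2\le\|f\|^2-\|\chi(J)f\|^2\to0 .$$
The Gram matrix therefore has the same limit without the factor $\chi(J)$. Thus $L_n/\ell(g(z_n))\to1$, which proves (a).

*Step 4: the case $|z_\infty|\le2$.* Consider any subsequence along which $L_n/b^2$ has a finite limit. By (13), $(J-z_n)^{-1}(au+cr)$ is bounded.

Apply $\chi(J)$ to this vector, where $\chi$ is nonzero, continuous and compactly supported in $(-2,2)\setminus\{z_\infty\}$. Then (15) shows that $a$ and $c$ are bounded. We may thus assume that $(a,c,\nu)\to(a_\infty,c_\infty,\nu_\infty)$.

Next apply (15) with cut-off functions that vanish near $z_\infty$ and increase to the indicator of $\mathbb R\setminus\{z_\infty\}$. Monotone convergence gives
$$\lim\frac{L_n}{b^2}\ge\int\Big\{\frac{a_\infty}{x-z_\infty}-(1-\nu_\infty)\Big\}^2\rho_{q_\infty}(dx)+\int\frac{c_\infty^2}{(x-z_\infty)^2}\,\rho_0(dx).$$

Every $\rho_q$ has density at least $\sqrt{4-x^2}/(8\pi)$. Hence $(x-z_\infty)^{-2}$ is not integrable, even when $z_\infty=\pm2$. This forces $a_\infty=c_\infty=0$.

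By (6) and (C2), $c_\infty=0$ implies $\nu_\infty=0$. We conclude that
$$\lim\frac{L_n}{b^2}\ge1\qquad\text{and}\qquad\omega=a-\nu(z_n+q)\to0 .\tag{18}$$
If $\liminf\omega>0$, no such subsequence exists, which proves (c).

If $z_\infty>2$, then $g(z_n)<0$ eventually, so $\ell(g(z_n))\ge b^2$ by (2). Together, (17) and (18) prove (b).

*Step 5: the infimum.* Since $\ell^*\le\ell(0)=b^2$, Steps 3 and 4 give $\liminf L^*/\ell^*\ge1$.

For the reverse inequality, let $g^*$ minimize $\ell$ on $[0,1)$. It is positive because $\ell'(0)<0$. Along subsequences on which $g^*$ stays away from one, part (a) gives $\limsup L^*/\ell^*\le1$.

If instead $g^*\to1$, then $\ell(g^*)\le b^2$ forces $\tau/b\to0$ and $\nu-\omega g^*\to0$. By (6) and (C2), $\nu\to0$. Thus
$$g^*\to1\quad\text{implies}\quad\omega\to0 .\tag{19}$$
In that case $\ell^*/b^2\ge(1-\omega)^2\to1$, while $L^*\le b^2$. This proves (d). ∎

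### S4 Proof of Theorem 2.3

By Theorem 2.2(d), it suffices to study $\ell^*$. Note that $\tau/b$ is bounded.

(a) Suppose that $\omega\to\infty$. Then
$$\ell(1/\omega)\sim\frac{\tau^2+(1-\nu)^2b^2}{\omega^2}=\frac{d\{n_0\sigma_*^2+(n-n_0)b^2\}}{n_0^2}=o(b^2).$$
The first term of (2) then shows that $\omega g^*\to1$. The second term of $\ell(g^*)$ is therefore asymptotically equal to $\ell(1/\omega)$, and so $\ell^*\sim\ell(1/\omega)$.

Conversely, $\ell^*/b^2\to0$ requires $\omega g^*\to1$. Since $\nu$ stays away from one, the second term of (2) then requires $g^*\to0$. Hence $\omega\to\infty$.

(b) If $\omega\to0$, then eventually $(1-\omega)^2\le\ell^*/b^2\le1$. If $\omega$ is bounded away from zero along a subsequence, take $g=\delta/\omega$ for a small fixed $\delta>0$. This gives $\ell^*/b^2\le(1-\delta)^2+C\delta^2<1$.

(c) Here $\tau/b\to0$, so $\ell(g)/b^2$ converges to the stated function uniformly on compact subsets of $[0,1)$. By (19), $g^*$ stays in such a subset. ∎

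### S5 Proof of Theorem 2.4

(a) The law of large numbers for the genuine observations and the central limit theorem for the noise give $H-nI=o_p(n_0)+O_p(\sqrt n)$. If $n/n_0^2\to0$, take $\lambda=n_0-n$. Then $(H+\lambda I)/n_0\to I$ and $v/n_0\to\beta_0$ in probability, so $L^*\to0$.

Otherwise, pass to a subsequence along which $n_0/\sqrt n\to w<\infty$. Then $v/\sqrt n\to w\beta_0$ in probability. Also $\Gamma_n=(H-nI)/\sqrt n$ converges in distribution to a matrix $\Gamma$ from the Gaussian orthogonal ensemble.

For every $\lambda$, the vector $\Gamma_n\hat\beta_\lambda-v/\sqrt n$ is a multiple of $\hat\beta_\lambda$. If $L^*\to0$ in probability, it follows that $\Gamma\beta_0$ is almost surely a multiple of $\beta_0$. This is false when $d\ge2$.

(b) Now $\|v\|=o_p(\sqrt n)$. Let $\gamma_j$ and $p_j$ be the eigenvalues and unit eigenvectors of $H$.

The matrix $\Gamma$ has distinct eigenvalues and uniformly distributed eigenvectors. Hence the smallest gap $\Delta$ between the $\gamma_j$ satisfies $\|v\|/\Delta=o_p(1)$, and $\max_j(p_j^Tu)^2$ converges in distribution to $\max_jU_j^2$.

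Consider the expansion
$$\hat\beta_\lambda=\sum_j\frac{p_j^Tv}{\gamma_j+\lambda}\,p_j .$$
If we omit the term whose $\gamma_j$ is nearest to $-\lambda$, the remaining sum has norm at most $2\|v\|/\Delta$. Thus, uniformly in $\lambda$, the estimator is within $o_p(1)$ of a multiple of some $p_j$. Therefore
$$\frac{L^*}{b^2}\ge1-\max_j(p_j^Tu)^2-o_p(1).$$

For the reverse inequality, take the maximizing $j$, so that $|p_j^T\beta_0|\ge b/\sqrt d$. For large $n$, the matrix $H$ has a density given the genuine data. Hence $p_j^Tv\ne0$ almost surely on $\{v\ne0\}$. The choice
$$\lambda=-\gamma_j+\frac{p_j^Tv}{p_j^T\beta_0}$$
has $|\gamma_j+\lambda|/\Delta=o_p(1)$. It gives $\hat\beta_\lambda=(p_j^T\beta_0)p_j+o_p(1)$, which attains the bound. ∎

### S6 Proof of Theorem 2.5

Put $\zeta=\nu(1+\sigma_*^2/b^2)$. Expanding (2) gives
$$\frac{\ell(g)}{b^2}=1-2(1-\nu)\omega g+\frac{(\omega^2+\zeta)g^2-2\nu\omega g}{1-g^2}.$$
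For $0<g<1$, the derivative has the sign of
$$\omega+\frac\zeta\omega-\nu\Big(g+\frac1g\Big)-(1-\nu)\frac{(1-g^2)^2}{g}.$$
This is the left side of (3) minus the right side.

The right side of (3) decreases strictly from $\infty$ to $2\nu$. The left side is at least $2\sqrt\zeta\ge2\sqrt\nu>2\nu$. So (3) has exactly one root in $(0,1)$, and it is the unique minimizer.

Next, $\lambda^*<0$ if and only if $g^*>q$. This holds if and only if the left side of (3) is smaller than the right side at $g=q$. After multiplication by $N$, the condition reads
$$n_0+d\Big(1+\frac{\sigma_*^2}{b^2}\Big)<\nu(n+d)+(1-\nu)\frac{(n-d)^2}{n},$$
which rearranges to (4).

Finally, if $\liminf\omega>0$, then (19) keeps $g^*$ away from one. Parts (a) and (d) of Theorem 2.2 then give $L(\lambda^*)/L^*\to1$. ∎
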